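\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.}~ }{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[2]{\medskip\noindent\underline{step #1}. \textit{#2.}}
\def\val{\hbox{\tt val}}

\title{A Square-Root Law for the Uniform Value of Recursive Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Sorin \cite{LS} proved that recursive games with finitely many states and compact action sets have a uniform value, which stationary strategies guarantee. We determine the worst-case cost of not knowing the length of such a game. Suppose that the payoffs lie in $[-1,1]$ and that, for all $n\ge M$, the $n$-stage value is within $\delta$ of its limit at every state. Let $\varepsilon,\delta\in(0,1)$ and $\psi(\delta)=(\delta+\sqrt{16\delta+9\delta^2})/4\sim\sqrt\delta$. If $\varepsilon>\psi(\delta)$, one stationary strategy is $\varepsilon$-optimal for all lengths $n\ge C(\varepsilon,\delta)M$. If $\varepsilon<\psi(\delta)$, no bound depending only on $\varepsilon$, $\delta$ and $M$ holds, even for history-dependent strategies in finite one-player games. Moreover, no exponent larger than $1/2$ is valid for all two-player games, even if the bounds may depend on the number of states.
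\end{abstract}

\noindent\textbf{OR/MS Subject Classification}. Primary: games-group decisions/stochastic

\section{Introduction}

A \textit{recursive game} (Everett \cite{Ev}) is a zero-sum stochastic game $\Gamma=\langle K,I,J,g,q\rangle$ (Shapley \cite{Sh}) in which nothing is paid before absorption. The state space $K$ is finite unless we say otherwise. The stage payoff $g(k)$ is zero on the set $K^0$ of nonabsorbing states and belongs to $[-1,1]$ on the absorbing states. The action sets $I$ and $J$ are compact metric, and each transition probability $q(k'|k,i,j)$ is separately continuous in $i$ and $j$. Both players observe the current state and the past play, and player 1 maximizes.

An initial state $k_1$ and behavior strategies $\sigma,\tau$ give the $n$-stage payoff $\gamma_n(k_1,\sigma,\tau)=\EE^{k_1}_{\sigma,\tau}\big[\frac1n\sum_{t=1}^n g(k_t)\big]$. The corresponding value $v_n$ equals $g$ on the absorbing states and satisfies
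\begin{equation}\label{eq:rec}
v_n(k)=\frac{n-1}{n}\,\Phi(v_{n-1})(k),\qquad \forall k\in K^0,\ \forall n\ge2,
\end{equation}
where, for a bounded function $f$ on $K$,
\begin{equation}\label{eq:Phi}
\Phi(f)(k)=\val_{x\in\Delta(I),\,y\in\Delta(J)}\ \EE^k_{x,y}\big[f(k')\big].
\end{equation}
Both players have optimal mixed actions in (\ref{eq:Phi}) (cf.\ Mertens, Sorin and Zamir \cite{MSZ}, Chapters I and VII). The operator $\Phi$ is monotone, is nonexpansive for the uniform norm $\|\cdot\|$, and commutes with increasing affine maps of $\RR$.

\medskip
\noindent\textit{Remark}. All this remains true for a countable $K$, with action sets that may depend on the state. Indeed, by Scheff\'e's lemma, $\sum_{k'}q(k'|k,i,j)f(k')$ is still separately continuous.

\begin{theorem}[Li and Sorin \cite{LS}]\label{thm:LS}
Let $K$ be finite. Then $v_n$ converges to some $v$, and for every $\varepsilon>0$ there are a stationary strategy $\sigma$ and an integer $N$ such that, for every $k_1$,
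\begin{equation}\label{eq:unif}
\gamma_n(k_1,\sigma,\tau)\ge v(k_1)-\varepsilon,\qquad\forall\tau,\ \forall n\ge N.
\end{equation}
The symmetric statement holds for player 2.
\end{theorem}

Li and Sorin also require the same guarantee for the limiting-average payoff. In a recursive game it follows from (\ref{eq:unif}) by dominated convergence, since $g(k_t)$ is eventually constant on every play.

Theorem \ref{thm:LS} gives no bound on $N$. One obstruction is clear: $v_n$ may converge slowly, as in the examples of Hansen, Ibsen-Jensen and Miltersen \cite{HIM}. We ask how far $N$ can be bounded once the speed of convergence is known.

\begin{definition}
Assume that $v_n$ converges uniformly to $v$.
\begin{itemize}
\item $M(\delta)$ is the least $M\ge 1$ such that $\|v_n-v\|\le\delta$ for all $n\ge M$.
\item $N(\varepsilon)$ is the least $N$ such that, for each $k_1$, some behavior strategy $\sigma$ satisfies (\ref{eq:unif}).
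\item $N_s(\varepsilon)$ is the least $N$ such that one stationary strategy $\sigma$ satisfies (\ref{eq:unif}) for all $k_1$.
\end{itemize}
\end{definition}

Thus $N(\varepsilon)\le N_s(\varepsilon)$. A player who is told the length $n\ge M(\delta)$ obtains $v-\delta$, so one might expect $M(\delta)$ to control $N(\varepsilon)$ for $\varepsilon$ of order $\delta$.

Outside the recursive class there is no control at all. Monderer and Sorin \cite{MS} and Lehrer and Monderer \cite{LM} gave dynamic programming problems, with infinitely many states, whose values converge uniformly but which have no uniform value. The theorem of Mertens and Neyman \cite{MN}, on which \cite{LS} rests, needs a bound on a total variation and not only on a distance to the limit. For recursive games, the closest earlier result is the following.

\begin{theorem}[Li and Venel \cite{LV}]\label{thm:LV}
Consider a recursive game with countable state space, finite action sets and finitely supported transitions. If $\{v_n\}$ is totally bounded for the uniform norm, then $v_n$ converges uniformly and $N(\varepsilon)$ is finite for every $\varepsilon>0$. The strategies can be chosen to depend only on the history of states.
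\end{theorem}

Following Rosenberg and Vieille \cite{RV} and Solan and Vieille \cite{SV}, the strategy in \cite{LV} alternates between two regimes. One preserves $v$, and the other seeks absorption with precision $\varepsilon^2$. A square-root loss for history-dependent strategies is therefore implicit in that construction. We know of no earlier lower bound of this kind.

This note shows that the square root is unavoidable and finds the exact threshold, which is the same for stationary and for arbitrary strategies.

\section{Main results and the proofs}

For $\delta>0$, let
\[
\psi(\delta)=\frac{\delta+\sqrt{16\delta+9\delta^2}}{4}.
\]
This is the positive root $e$ of the polynomial
\begin{equation}\label{eq:P}
P(e,\delta)=(e-\delta)(1+e)-(e+\delta)(1-e+\delta)=2e^2-\delta e-\delta^2-2\delta .
\end{equation}
The function $\psi$ is continuous and increasing, $\psi(\delta)>\max\{\delta,\sqrt\delta\}$, and $\psi(\delta)\sim\sqrt\delta$ as $\delta\to0$.

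\begin{theorem}\label{thm:main}
Let $\varepsilon,\delta\in(0,1)$.
\begin{itemize}
\item[i)] If $\varepsilon>\psi(\delta)$, there is a constant $C(\varepsilon,\delta)$ such that $N_s(\varepsilon)\le C(\varepsilon,\delta)M(\delta)$ in every recursive game with finite state space. The same bound holds for a countable state space if $v_n$ converges uniformly.
\item[ii)] If $\varepsilon<\psi(\delta)$, there is a family of one-player recursive games, all with the same finite state and action sets, on which $M(\delta)$ is bounded and $N(\varepsilon)$ is unbounded.
\item[iii)] With $N_s(\varepsilon)$ in place of $N(\varepsilon)$, two nonabsorbing states suffice in ii).
\end{itemize}
\end{theorem}

\noindent\textit{Remark}. In particular, no function of $\varepsilon$ and $M(\varepsilon^2)$ bounds $N(\varepsilon)$. For each $c<1$ and all small $\varepsilon$, a function of $\varepsilon$ and $M(c\varepsilon^2)$ does.

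\medskip
The number of states in ii) grows as $\varepsilon\to0$, which leaves room for a better exponent with constants depending on $|K|$. The second result excludes this.

\begin{theorem}\label{thm:dim}
For every $\zeta\in(0,1)$ there are an integer $d=O\big(\zeta^{-1}\log(2/\zeta)\big)$ and $\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0)$ there is a family of two-player recursive games, with $d$ nonabsorbing states, two absorbing states and finite action sets, on which $M(\varepsilon^{2-\zeta})\le\varepsilon^{-3}$ and $N(\varepsilon)$ is unbounded.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main} i)]
Fix $e$ with $\psi(\delta)<e<\varepsilon$, and put
\[
\kappa=\frac{P(e,\delta)}{2e-\delta}>0,\qquad M=M(\delta),\qquad M'=\big\lceil M\exp(4\delta/\kappa)\big\rceil,\qquad c=\frac{\kappa}{2M'}.
\]
Passing to the limit in (\ref{eq:rec}) gives $\Phi(v)=v$.

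\step{1}{A function close to $v$ with a positive drift} Define
\[
w=\max_{M\le n\le M'}(v_n-c_n),\qquad\text{where } c_n=\frac\kappa2\sum_{l=n}^{M'-1}\frac1l .
\]
Since $c_n\ge0=c_{M'}$, we have $\|w-v\|\le\delta$, $\|w\|\le1$, and $w=g$ on the absorbing states. Also $c_M\ge\frac\kappa2\ln(M'/M)\ge2\delta$, so $v_M-c_M\le v_{M'}$. Hence at each state $k$ the maximum is attained by some $n>M$. If $k\in K^0$ and $w(k)\ge\kappa$, then $v_n(k)\ge\kappa$ for this $n$, and (\ref{eq:rec}) gives
\begin{equation}\label{eq:drift}
\Phi(w)(k)\ge\Phi(v_{n-1})(k)-c_{n-1}=w(k)+\frac{v_n(k)-\kappa/2}{n-1}\ge w(k)+c .
\end{equation}

\step{2}{Combining $v$ and $w$} Let
\[
f(x)=\frac{x-e}{1+e},\qquad h(x)=\frac{x-e+\delta}{1-e+\delta},\qquad u=\max\{f(v),h(w)\}.
\]
On $[-1,1]$ we have $-1\le f(x)\le x$ and $h(x)\le x$. So $\|u\|\le1$, and $u\le g$ on the absorbing states. Since $w\ge v-\delta$ and $\delta<e<1$,
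\[
u\ge\max\Big\{\frac{v-e}{1+e},\ \frac{v-e}{1-e+\delta}\Big\}\ge v-e .
\]
By (\ref{eq:P}), the inequality $h(x)\ge f(x-\delta)$ is equivalent to $x\ge\kappa$. At a state $k\in K^0$ there are two cases.
\begin{itemize}
\item If $h(w(k))\ge f(v(k))$, then $h(w(k))\ge f(w(k)-\delta)$, so $w(k)\ge\kappa$. The slope of $h$ exceeds $1$, and (\ref{eq:drift}) yields $\Phi(u)(k)\ge h(\Phi(w)(k))\ge u(k)+c$.
\item If $h(w(k))<f(v(k))$, then $h(v(k)-\delta)<f(v(k))$, so $v(k)<e$. Thus $u(k)<0$, and $\Phi(u)(k)\ge f(\Phi(v)(k))=u(k)$.
\end{itemize}
With $K^+=\{k\in K^0:u(k)>0\}$, we have shown that
\[
\Phi(u)\ge u+c\one_{K^+}\qquad\text{and}\qquad g\ge u-\one_{K^+}.
\]

\step{3}{The strategy} As in \cite{Ev,LS}, let $\sigma$ play at each state $k$ an optimal mixed action in $\Phi(u)(k)$. Against any $\tau$, the first inequality above bounds the expected number of stages in $K^+$ by $2/c$ and gives $\EE[u(k_t)]\ge u(k_1)$. The second then gives
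\[
\gamma_n(k_1,\sigma,\tau)\ge u(k_1)-\frac2{cn}\ge v(k_1)-e-\frac{4M'}{\kappa n}.
\]
Therefore $N_s(\varepsilon)\le\lceil4M'/(\kappa(\varepsilon-e))\rceil$.
\end{proof}

\noindent\textit{Remark}. For $\delta=\varepsilon^2/8$ and $e=\varepsilon/2$ one has $\kappa\ge\varepsilon/6$ and $M'\le21M$. Hence $N_s(\varepsilon)=O\big(\varepsilon^{-2}M(\varepsilon^2/8)\big)$, with an absolute constant.

\medskip
In the next example, each length of the game has a suitable action whose cost is paid only much later. A player who must do well for all lengths pays this cost repeatedly. We write $x^*$ for an absorbing state with payoff $x$.

\medskip
\begin{proof}[Proof of Theorem \ref{thm:main} ii) and iii)]
Choose $\eta\in(0,\delta)$ such that $e=\psi(\eta)$ lies in $(\varepsilon,1)$. Put $p=e-\eta$ and $p'=(e+\eta)/(1+e)$. Both lie in $(0,1)$, and
\begin{equation}\label{eq:id}
-p'+(1-p')e=-\eta,\qquad p=(1-p)p',
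\end{equation}
the second identity being $P(e,\eta)=0$. For integers $m\ge1$ and $R\ge2$, let $b_j=R^{-(2j-2)}$ and $a_j=R^{-(2j+2)}$. The states are $B,A_1,\dots,A_m$ and $1^*,(-1)^*,e^*$. Player 1 has the actions $1,\dots,m+1$, and player 2 has no choice.
\begin{itemize}
\item At $B$, action $j$ causes an exit with probability $b_j$. For $j\le m$, an exit leads to $1^*$ with probability $p$ and to $A_j$ otherwise. For $j=m+1$, it leads to $e^*$.
\item At $A_j$, an exit occurs with probability $a_j$ whatever the action. It leads to $(-1)^*$ with probability $p'$ and to $B$ otherwise.
\end{itemize}
Without an exit the state is unchanged. Each exit from $B$ is absorbing with probability at least $p$. So under any strategy the expected number of exits from $B$ is at most $1/p$.

\step{1}{The value} Let $V(B)=e$, $V(A_j)=-\eta$, and $V=g$ on the absorbing states. By (\ref{eq:id}) and $p<e$, the process $V(k_t)$ is a supermartingale under every strategy. Moreover $g\le V+\eta\one_{\A}$, where $\A=\{A_1,\dots,A_m\}$. This gives $v_n\le V+\eta$ for all $n$. It also gives $v\le V$, because the expected total time in $\A$ is at most $(1+1/p)/a_m$. Always playing $m+1$ yields $V$ in the limit, so $v=V$.

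\step{2}{$M(\delta)$ is bounded} Let $n\le R^{2m+1}$, and let $j\ge1$ be the least index with $n\le R^{2j+1}$. Then $1/b_j\le1+n/R$ and $na_j\le1/R$. Start at $B$ and always play $j$. The first stay at $B$ has expected length $1/b_j$, and $A_j$ is left within $n$ stages with probability at most $1/R$. Hence
\[
nv_n(B)\ge p(n-1/b_j)-n/R\ge n(p-2/R)-1 .
\]
For $n>R^{2m+1}$, action $m+1$ gives the same final bound.

Now start at $A_j$. If this state is left with $n'<n$ stages to go, then by (\ref{eq:id}) player 1 can obtain an expected total payoff of at least
\[
-p'n'+(1-p')\big(n'(e-\eta-2/R)-1\big)\ge-n(2\eta+2/R)-1 .
\]
If it is not left, the payoff is zero. Together with step 1, this proves
\begin{equation}\label{eq:rate}
\|v_n-v\|\le\eta+2/R+1/n,\qquad\forall n\ge1 .
\end{equation}
So $M(\delta)\le\lceil2/(\delta-\eta)\rceil$ as soon as $R\ge4/(\delta-\eta)$.

\step{3}{$N(\varepsilon)$ is unbounded} Let $U(B)=U(e^*)=0$, $U(A_j)=-p'$ and $U((\pm1)^*)=\pm1$. Fix any strategy $\sigma$ and start at $B$. By (\ref{eq:id}), $U(k_t)$ is a martingale of mean zero. Since $g\le U+\one_{\A\cup\{e^*\}}$,
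\begin{equation}\label{eq:occ}
\gamma_n(B,\sigma)\le\frac1n\,\EE\big[\#\{t\le n:\ k_t\in\A\cup\{e^*\}\}\big].
\end{equation}
Let $\nu_j$ be the expected total number of entries into $A_j$, and $\nu_0=0$. Then $\sum_j\nu_j\le1/p$. For $1\le i\le m$ and $n=R^{2i-1}$, we split the right-hand side of (\ref{eq:occ}) into three parts.
\begin{itemize}
\item The states $A_j$ with $j\le i-2$ contribute at most $\sum_{j\le i-2}\nu_j/(na_j)\le1/(pR)$.
\item Those with $j\in\{i-1,i\}$ contribute at most the probability of ever being entered, hence at most $\nu_{i-1}+\nu_i$.
\item Those with $j>i$, together with $e^*$, contribute at most $nb_{i+1}=1/R$.
\end{itemize}
Some $i$ has $\nu_{i-1}+\nu_i\le2/(pm)$. The corresponding $n$ is at least $R$ and satisfies
\[
\gamma_n(B,\sigma)\le\frac2{pm}+\frac2{pR}.
\]
Fix $m>4/(p(e-\varepsilon))$. For every $R\ge m$ this bound is less than $e-\varepsilon=v(B)-\varepsilon$. Thus $N(\varepsilon)>R$, which proves ii).

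\step{4}{Stationary strategies} Take instead $m=1$, and let $\sigma$ play action $1$ at $B$ with a fixed probability $x$. If $x\le R^{-3/2}$, then $B$ is left within $R$ stages with probability at most $2R^{-1/2}$, so $\gamma_R(B,\sigma)\le2R^{-1/2}$. If $x>R^{-3/2}$, each exit from $B$ leads to $e^*$ with probability at most $R^{-2}/x\le R^{-1/2}$. The expected time in $A_1$ is finite, so (\ref{eq:occ}) gives $\lim_n\gamma_n(B,\sigma)\le R^{-1/2}/p$. For large $R$ both bounds are less than $e-\varepsilon$. Hence $N_s(\varepsilon)>R$, which proves iii).
\end{proof}

The above example uses one state for each time scale. To prove Theorem \ref{thm:dim}, we represent the scales by vectors $w_s$ on a fixed set of states. Player 1 must use $w_s$ at scale $s$, and player 2 waits for him at the state where passing from $w_s$ to $w_{s+1}$ costs most. The vectors are obtained by interleaving binary digits, as in the ordering of Morton \cite{Mo}.

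\medskip
\begin{proof}[Proof of Theorem \ref{thm:dim}]
Let $\rho=2^{\zeta/2}$, and let $r$ be the least positive integer for which
\[
\mu=1-\rho^{-1}-2\rho^{-r}>0 .
\]
Then $2\le r=O(\zeta^{-1}\log(2/\zeta))$. We take $d=2r$ and $K^0=\A\cup\B$, where $\A=\{A_0,\dots,A_{r-1}\}$ and $\B=\{B_0,\dots,B_{r-1}\}$. The absorbing states are $(\pm1)^*$. Put $\theta=8\varepsilon$ and $S=\lceil1/\theta\rceil$.

\step{1}{The vectors} For $s\in\{0,\dots,S\}$ with binary expansion $s=\sum_m s_m2^m$, define
\[
x_s(i)=\frac{8\theta^2}{\mu}\sum_{m\equiv i\ (\mathrm{mod}\ r)}s_m\rho^m,\qquad w_s(B_i)=\theta+x_s(i),\qquad w_s(A_i)=-x_s(i),
\]
and let $w_s=g$ on the absorbing states. For fixed $\zeta$, the number $D=\max_{s,i}x_s(i)$ is $O(\theta^2S^{\zeta/2})=O(\varepsilon^{2-\zeta/2})$. So we can choose $\varepsilon_0$ such that $\varepsilon<\varepsilon_0$ implies
\begin{equation}\label{eq:small}
\theta\le1/4,\qquad 2D+3\theta^2\le\varepsilon/2,\qquad 4D<\varepsilon^{2-\zeta}.
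\end{equation}

Let $s>j$. Let $m$ be the highest position at which their binary digits differ, and let $i\equiv m\pmod r$. Summing geometric series, we get for every $i'\ne i$
\[
(x_s-x_j)(i)\ge\frac{8\theta^2}{\mu}\,\frac{\rho^m(1-2\rho^{-r})}{1-\rho^{-r}},\qquad
|(x_s-x_j)(i')|\le\frac{8\theta^2}{\mu}\,\frac{\rho^{m-1}}{1-\rho^{-r}} .
\]
The first bound exceeds the second by at least $8\theta^2$. Set $\ell(s,j)=B_i$ and $\ell(j,s)=A_i$. Then, for all $s\ne j$,
\begin{equation}\label{eq:norm}
(w_s-w_j)(\ell(s,j))=\|w_s-w_j\|\in[8\theta^2,D],
\end{equation}
\begin{equation}\label{eq:gap}
(w_s-w_j)(k)\le\|w_s-w_j\|-8\theta^2\qquad\text{if $s>j$, $k\in\A$, or if $s<j$, $k\in\B$.}
\end{equation}

\step{2}{The game} The family is indexed by an integer $R$, always taken large in terms of $\varepsilon$ and $\zeta$. Put $a_s=R^{-(4s+3)}$ for $s<S$ and $a_S=0$. Put $b_s=R^{-(4s-3)}$ for $s\ge1$ and $b_0=1$.

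An action of player 1 is an index $s\in\{0,\dots,S\}$. An action of player 2 is a map that assigns a \textit{reply} to each index. At a state $k\in K^0$, the possible replies to $s$ are as follows.
\begin{itemize}
\item \textit{Stop}. The play is absorbed, with mean absorbing payoff $w_s(k)$.
\item \textit{Move to $\ell$}, for $\ell\in K^0$. The next state $k'$ is $\ell$ with probability $1-2\theta$. The remaining probability $2\theta$ is divided between $1^*$ and $(-1)^*$ so that $\EE[w_s(k')]=w_s(k)$.
\item \textit{Wait}. If $k\in\A$, the play goes to $(-1)^*$ with probability $a_s$. If $k\in\B$, it goes to $1^*$ with probability $b_s$. Otherwise it stays at $k$.
\end{itemize}
Moves are well defined because $|w_s(k)-(1-2\theta)w_s(\ell)|\le\theta+2D\le2\theta$.

\step{3}{The values converge quickly} By stopping at once, player 2 ensures $v_n\le\theta\one_\B+D$ on $K^0$. Suppose that player 1 always plays $s$. Then $\EE[w_s(k_t)]$ decreases by at most $a_s$ per stage. Every stage in $\B$ is absorbing with probability at least $\min\{2\theta,b_s\}$, and $g\ge w_s-\one_\B$. Hence
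\[
v_n\ge w_s-na_s-\frac1{n\min\{2\theta,b_s\}} .
\]
Take the least $s\le S$ with $n\le R^{4s+2}$, or $s=S$ if there is none. Then $na_s\le1/R$, and either $s=0$ or $nb_s\ge R$. So on $K^0$,
\begin{equation}\label{eq:vn}
\theta\one_\B-D-\frac2R-\frac1{2\theta n}\ \le\ v_n\ \le\ \theta\one_\B+D .
\end{equation}
It follows that $\|v_n-v\|\le2D+2/R+1/(2\theta n)$. By (\ref{eq:small}), $M(\varepsilon^{2-\zeta})\le\lceil1/(\theta\varepsilon^{2-\zeta})\rceil\le\varepsilon^{-3}$ for large $R$.

\step{4}{A strategy for player 2} Let $n_0=0$. For $1\le j\le S-1$, let $n_j=R^{4j}$, and call \textit{block $j$} the stages $n_{j-1}+1,\dots,n_j$. Its \textit{target} is the state $\ell_j=\ell(j,j+1)\in\A$. During block $j$, the strategy $\tau$ always waits at $\ell_j$. At the other states it replies to $s$ according to the table
\[
\begin{array}{c|ccc}
 & s<j & s=j & s>j\\ \hline
k\in\A\setminus\{\ell_j\} & \text{wait} & \text{move to }\ell_j & \text{move to }\ell(s,j)\\
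k\in\B & \text{move to }\ell(s,j) & \text{move to }\ell_j & \text{wait}
\end{array}
\]
After the last block, $\tau$ is arbitrary. Fix any strategy $\sigma$ and start at $A_0$. Let $W_j=w_j$ on $K^0$ and $W_j=g+\theta$ on the absorbing states. We bound the expected increment of $W_j(k_t)$ at a stage of block $j$, given the past, the state $k$ and the index $s$.
\begin{itemize}
\item For a move with $s=j$, it equals $2\theta^2$. There is at most one such move in the block.
\item For a move with $s\ne j$, use $\EE[w_s(k')]=w_s(k)$ with (\ref{eq:norm}) and (\ref{eq:gap}). The increment is
\[
(w_s-w_j)(k)-(1-2\theta)\|w_s-w_j\|+2\theta^2\le-8\theta^2+2\theta D+2\theta^2\le0 .
\]
\item For a wait in $\A$, it is $a_s(-1+\theta-w_j(k))\le-a_s/2$.
\item For a wait in $\B$, it is at most $b_s\le b_{j+1}$. These terms add up to at most $n_jb_{j+1}=1/R\le\theta^2$.
\end{itemize}
Put $Y_j=\EE[W_j(k_{n_{j-1}+1})]$. Let $H_j$ be the probability that a wait at $\ell_j$ causes absorption during block $j$. Summing the increments, we obtain
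\begin{equation}\label{eq:block}
\begin{aligned}
\EE[W_j(k_t)]&\le Y_j+3\theta^2\qquad\text{for $t$ in block $j$},\\
\EE[W_j(k_{n_j+1})]&\le Y_j+3\theta^2-H_j/2 .
\end{aligned}
\end{equation}

Let $Q_j$ be the probability that $\ell_j$ is not visited during block $j$, and let $\Delta_j=\|w_{j+1}-w_j\|$. By (\ref{eq:norm}), the function $W_{j+1}-W_j$ equals $-\Delta_j$ at $\ell_j$. It vanishes on the absorbing states and is at most $\Delta_j$ elsewhere. With probability $1-Q_j-H_j$, the play visits $\ell_j$ during the block and is still there at stage $n_j+1$. Since $\Delta_j\le D\le1/2$,
\begin{equation}\label{eq:Y}
Y_{j+1}\le Y_j+3\theta^2-H_j/2+\Delta_j(2Q_j+H_j-1)\le Y_j+3\theta^2+\Delta_j(2Q_j-1).
\end{equation}

Next we bound the payoff. In block $j$, each stage in $\A\setminus\{\ell_j\}$ is absorbing with probability at least $\min\{2\theta,a_{j-1}\}=R/n_j$. The expected number of such stages is thus at most $n_j/R$. As the block has length at least $n_j/2$, the expected fraction of it spent outside $\A$ is at least $Q_j-2/R$. Moreover $g\le W_j+D-\theta\one_{K\setminus\A}$, and $\gamma_{n_j}$ differs from the expected average payoff over block $j$ by at most $2n_{j-1}/n_j\le2/R$. With (\ref{eq:block}), this gives
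\begin{equation}\label{eq:pay}
\gamma_{n_j}(A_0,\sigma,\tau)\le Y_j+3\theta^2+D-\theta Q_j+3/R .
\end{equation}

\step{5}{Conclusion} Suppose that $N(\varepsilon)\le R^4$, and take $\sigma$ satisfying (\ref{eq:unif}) from $A_0$ with $N=R^4$. By (\ref{eq:vn}), $v(A_0)\ge-D-2/R$. Then (\ref{eq:pay}) and (\ref{eq:small}) give, for large $R$ and $1\le j\le S-1$,
\begin{equation}\label{eq:Q}
\theta Q_j\le Y_j+\varepsilon+2D+3\theta^2+5/R\le Y_j+\theta/4 .
\end{equation}
If $Y_j\le0$, then $Q_j\le1/4$, and (\ref{eq:Y}) with $\Delta_j\ge8\theta^2$ yields $Y_{j+1}\le Y_j-\theta^2$. Since $Y_1=w_1(A_0)\le0$, induction gives
\[
Y_{S-1}\le-(S-2)\theta^2\le-\theta/2 .
\]
This contradicts (\ref{eq:Q}) for $j=S-1$. Hence $N(\varepsilon)>R^4$.
\end{proof}

\section{Concluding remarks}

\indent\indent 1. Theorem \ref{thm:main} i) and its analogue for player 2 show that the strategies in Theorem \ref{thm:LV} can be taken \textit{stationary}. Li and Sorin \cite{LS} note that their proof is confined to finite state spaces, since it takes the vector $u$ from Everett's induction on the number of states. Under uniform convergence, steps 1 and 2 of our proof of i) supply such a vector by a formula.

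2. The lower bounds concern families of games. For \textit{one fixed game with finitely many states}, the loss is linear as $\delta\to0$, with a constant that depends on the game. To see this, choose $\omega\in(0,1]$ such that $v$ takes no value in $(0,\omega)$, and assume that $\beta=3\delta/\omega<1$. Repeat the proof of i) with $\kappa=\omega/2$, $f(x)=(1-\beta)x-\beta$ and $h(x)=x-\beta-2\delta$. Where $v\le0$ we have $u=f(v)<0$. Where $v\ge\omega$ we have $u=h(w)$ and $w\ge\kappa$. As $u\ge v-6\delta/\omega$, we get $N_s(7\delta/\omega)\le C'(\delta,\omega)M(\delta)$.

3. With \textit{countably many states}, a single game suffices. Given any real function $F$, take the disjoint union of games from Theorem \ref{thm:main} ii), with parameters $\varepsilon_l\to0$, $\delta_l=\varepsilon_l^2$ and $\delta_{l+1}\le\eta_l$. By (\ref{eq:rate}), $M(\delta_l)$ in the union has a finite bound that does not depend on $R_l,R_{l+1},\dots$. Choosing the $R_l$ successively, we obtain a one-player game whose values converge uniformly and in which $N(\varepsilon_l)>F(\varepsilon_l,M(\varepsilon_l^2))$ for all $l$.

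4. We have not settled the boundary case $\varepsilon=\psi(\delta)$ of Theorem \ref{thm:main}. Nor do we know the best exponent for history-dependent strategies when the number of nonabsorbing states is a given $d$. Theorems \ref{thm:main} and \ref{thm:dim} show that it tends to $1/2$ as $d$ grows.

\end{document}
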